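# Quantization Error Lower Bounds for Finite Space Mean-Field Type Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field type games (MFTGs) model competition between a few large coalitions. Shao, Shen and Laurière solve finite space MFTGs by quantizing the simplexes and running Nash Q-learning. When the stage games have global optimal points, they bound the error by a multiple of the mesh $h$. We show that an arbitrarily small departure from this hypothesis can destroy convergence.

Our example has two coalitions, three states, two actions, polynomial rewards and any discount factor in $(0,1)$. It has an affine equilibrium, which is a global optimal point when a coupling parameter $\theta$ vanishes. Take any sufficiently fine discretization whose state and action grids are compatible, and small parameters outside a null set. Then *every* stationary equilibrium of the quantized game, pure or mixed, has a Q-function with a jump of order $\theta^2$. The error therefore remains of order exactly $\theta^2$ as $h\to0$. On the uniform lattice of resolution $1/N$, with $N$ large, each of these equilibria can also be exploited by order $\theta^2$, from some initial configuration, in the game with $N$ agents per coalition.

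Finally, under Lipschitz and quadratic growth conditions, $n$ steps of quantized Nash value iteration started at the exact value have error $O(h^{2^{-n}})$. The example attains this exponent on suitable uniform lattices.

## 1 Introduction

In many applications, agents cooperate within large groups while the groups compete with one another. Mean-field type games describe the limit in which each group is infinite. Even when an agent has finitely many states and actions, the state of an MFTG is a tuple of probability distributions. Tabular methods must therefore replace simplexes by finite grids.

For a single coalition this step is well understood: under Lipschitz conditions, the error in the Q-function is at most proportional to the mesh (Carmona et al., 2023; Carmona and Laurière, 2026). Shao et al. (2024) carried the approach over to several coalitions, using the Nash Q-learning algorithm of Hu and Wellman (2003). Their Theorem 3.2 gives the same order of error when the equilibrium is a *global optimal point*, meaning that it maximizes all the players' Q-functions at once. Their Theorem 2.4 shows that, under a condition on the discount factor, Lipschitz equilibria of the MFTG are approximate equilibria for finite coalitions.

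A global optimal point leaves no conflict of interest at equilibrium. One may hope that the hypothesis is only technical, and that quantization also converges for smooth, weakly coupled games, perhaps at a slower rate or with a careful choice of equilibrium. We show that this is false in infinite horizon, and we identify the slower rate in finite horizon.

The closest precedent comes from economics. In a savings model with time-inconsistent preferences, Krusell and Smith (2003) constructed step-function equilibria that coexist with a smooth one. Numerical methods have been observed to miss the smooth solution in that model (Maliar and Maliar, 2016). Our mechanism is related to these steps, but the conclusion is stronger than multiplicity: on the grids we consider, *no* stationary equilibrium is close to the smooth one.

**Main contributions.**

1. For an explicit two-coalition game with small generic parameters, we prove that every stationary equilibrium on every sufficiently fine compatible grid has a Q-function with a jump of order $\theta^2$. We give a matching upper bound on the error (Theorem 3.2).
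2. For the same parameters and fine uniform lattices of resolution $1/K$, we show that these equilibria are not approximate equilibria of the $N$-agent game, uniformly over initial configurations, when $K$ divides $N$ and $N\le K^2$. The gain from deviating stays of order at least $\theta^2$, against $O(1/N)$ for the affine equilibrium (Theorem 3.3).
3. Under Lipschitz and quadratic growth conditions, we prove the bound $O(h^{2^{-n}})$ for $n$ steps of Nash value iteration started at the exact value, and we show that the exponent is optimal (Theorem 4.1).

Section 2 presents the model and the example. Section 3 treats stationary equilibria and Section 4 treats value iteration. Section 5 discusses related work and limitations. Complete proofs are in the appendices.

## 2 Definition of the model

### 2.1 Mean-field type game

We use the framework of Shao et al. (2024). Coalition $i\in[m]$ has finite state and action spaces $S^i$ and $A^i$, a transition kernel, and a reward $r^i$. The **mean-field state** is $\mu\in\bar S=\prod_i\Delta(S^i)$. The **central player** of coalition $i$ chooses $\bar a^i\in\bar A^i=\Delta(A^i)^{S^i}$ and receives
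$$\bar r^i(\mu,\bar a^i)=\sum_{s,a}\mu^i(s)\,\bar a^i(a|s)\,r^i(s,a,\mu).$$
The next mean-field state $\bar F(\mu,\bar a)$ is deterministic. Rewards are discounted by $\gamma\in(0,1)$.

A **stationary equilibrium** is a profile of stationary policies that is a Nash equilibrium from every initial state. If its values are $\bar v^i$, its Q-functions are $\bar Q^i=\bar r^i+\gamma\,\bar v^i\circ\bar F$.

In the **$N$-agent game**, each coalition has $N$ agents and $\mu$ is the tuple of empirical distributions. The agents of coalition $i$ sample their actions independently from $\bar a^i$, and the coalition receives their average reward.

### 2.2 Discretized MFTG

A **discretization** consists of finite sets $\check S^i\subset\Delta(S^i)$ and $\check\Delta(A^i)\subset\Delta(A^i)$. Put $\check S=\prod_i\check S^i$ and $\check A^i=\check\Delta(A^i)^{S^i}$. Let $\epsilon_S$ be the $\ell_1$ covering radius of $\check S$ in $\bar S$, and $\epsilon_A$ the largest $\ell_1$ covering radius of an $\check A^i$ in $\bar A^i$. The **mesh** is $h=\epsilon_S+\epsilon_A$.

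The discretized game has rewards $\bar r^i$ and transitions $\mathrm{Proj}\circ\bar F$, where $\mathrm{Proj}$ selects a nearest point of $\check S$. Its stationary policies are maps $\check\pi^i:\check S\to\Delta(\check A^i)$. Like every finite discounted stochastic game, it has a stationary equilibrium (Fink, 1964).

We write $\check v^i$ for the values of such an equilibrium, and
$$\check Q^i=\bar r^i+\gamma\,\check v^i\circ\mathrm{Proj}\circ\bar F.$$
These are the functions that discretized Nash Q-learning is designed to learn. The norm $\|\cdot\|$ is the maximum over players and grid points.

The **lattice** $\mathcal L(K,K')$ is the discretization that consists of all state distributions with entries in $\frac1K\mathbb Z$ and all action distributions with entries in $\frac1{K'}\mathbb Z$. Its mesh is of order $1/K+1/K'$.

### 2.3 A game with an affine equilibrium

Fix parameters
$$\gamma\in(0,1),\qquad 0<\lambda\le\frac{1-\gamma}{100},\qquad 0\le\theta\le\frac{1-\gamma}{100},$$
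and put $b=\gamma^2\lambda\theta$. There are two coalitions, and $j$ always denotes the opponent of $i$.

The spaces are $S^i=\{-1,0,1\}$ and $A^i=\{-1,1\}$. An agent in state $0$ who plays $a$ moves to state $a$. An agent in state $\pm1$ moves to $0$. Write
$$q_i=\mu^i(0),\qquad x_i=\mu^i(1)-\mu^i(-1),\qquad g_i=\lambda q_ix_j.$$
The reward is
$$r^i(s,a,\mu)=\mathbf 1_{\{s=0\}}\,a\,g_i-\tfrac12g_i^2+\theta x_j-\frac{x_i^2}{2\gamma}-\gamma\theta g_j.$$
We call this game $\mathcal G$.

**Proposition 2.1.** *The policies $\pi_*^i(a|s,\mu)=(1+a\lambda x_j)/2$ form a stationary equilibrium of $\mathcal G$. Writing $y_i=q_i\sum_a a\,\bar a^i(a|0)$, its values and Q-functions are*
$$\bar v^i=\theta x_j-\frac{x_i^2}{2\gamma},\qquad \bar Q^i=\bar v^i-\tfrac12(y_i-g_i)^2+\gamma\theta\,(y_j-g_j).\tag{2.1}$$

*Proof.* The next value of $x_i$ is $y_i$. Substitution shows that the functions in (2.1) satisfy $\bar Q^i=\bar r^i+\gamma\bar v^i\circ\bar F$. The policy $\pi_*^j$ gives $y_j=g_j$. Against it, $\bar Q^i\le\bar v^i$, with equality when $y_i=g_i$. Thus $\bar v^i$ solves player $i$'s Bellman equation and $\pi^i_*$ is optimal. ∎

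The data, the policies $\pi_*^i$ and the values are polynomials in $\mu$. In the notation of Shao et al. (2024), $L_p=0$ and $L_\pi=\lambda$, so their condition $\gamma(1+L_\pi+L_p)<1$ holds. If $\theta=0$, then $\pi_*$ is a global optimal point of every stage game $\bar Q(\mu,\cdot)$. For every $\theta$, the choice $y_i=g_i$ is dominant in that stage game.

Let $s^i(x)$ be the mean-field state in which $\mu^i=\delta_0$ and $\mu^j$ is the law on $\{-1,1\}$ with mean $x$. From such states the players effectively alternate. At $s^i(x)$, player $i$ chooses a **position** $y\in[-1,1]$, the next state is $s^j(y)$, and the rewards are
$$\bar r^i=\theta x-\tfrac12\lambda^2x^2+\lambda xy,\qquad \bar r^j=-\frac{x^2}{2\gamma}-\gamma\lambda\theta x.\tag{2.2}$$

On $\mathcal L(K,K')$, the projection sends $s^i(x)$ to $s^i(Px)$, where $Px$ is a nearest point of $\{-1,-1+2/K,\dots,1\}$. Indeed, $s^i(Px)$ is at distance at most $1/K$ from $s^i(x)$, while grid states not of this form are at distance at least $2/K$.

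## 3 Stationary equilibria of the discretized game

### 3.1 Error of the Q-functions

Let $X^i\subset[-1,1]$ be the set of means of the elements of $\check\Delta(A^i)$. Every point of $[-1,1]$ is within $h$ of $X^i$. We regard $\Delta(A^i)$ as a subset of $\Delta(S^i)$.

**Assumption 1.**

**(a)** The grids are **compatible**: $\check S^i$ contains $\delta_0$ and $\check\Delta(A^i)$, for $i=1,2$.

**(b)** The parameters are **generic**: if $\mathbb F$ is the field generated by $\gamma$ and $X^1\cup X^2$, then $\lambda\theta$ is not an $\mathbb F$-linear combination of $1,\lambda,\lambda^2,\theta$.

Part (a) says that alternating play incurs no projection error. It holds for $\mathcal L(K,K)$, and it places no condition on the spacing of the grid points.

Part (b) implies $\theta>0$. It holds whenever $\lambda\notin\mathbb F$ and $\theta\notin\mathbb F(\lambda)$. For any countable family of discretizations, it therefore excludes only a null set of pairs $(\lambda,\theta)$. For example, the single game with
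$$\gamma=\tfrac12,\qquad \lambda=\sqrt2/300,\qquad \theta=\sqrt3/400$$
satisfies (b) on all rational grids.

Given a stationary equilibrium of the discretized game and $x\in X^j$, let $\Sigma(x)\subset X^i$ be the set of positions that player $i$ chooses with positive probability at $s^i(x)$. The key fact is that some player steers the state exactly onto a jump of the opponent's policy.

**Proposition 3.1 (Cliff property).** *There is $\delta=\delta(\gamma,\lambda)>0$ with the following property. Suppose that Assm. 1 holds and $h\le\delta b$. Then, in every stationary equilibrium of the discretized game $\mathcal G$, there are a player $i$ and points $x_0\in X^j$, $y\in X^i$ such that $|y|\le1/10$, $\Sigma(x_0)=\{y\}$, and*
$$\min\Sigma(w')-\max\Sigma(w)\ge\delta b\qquad\text{for all } w<y<w'\text{ in }X^i.$$

*Proof (sketch).* Policies are monotone. Genericity forces every point at which a player randomizes to lie on a cycle of play, so there is no randomization below the lowest cycle. Near an approximate steady state, each player chooses a position strictly above her myopic optimum. She does so only if the next lower grid point would lower the opponent's response. If all these drops were small, each approximate steady state would produce a lower one, which is impossible on a finite grid. The full proof is in Suppl. A. ∎

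**Theorem 3.2 (Error floor).** *Consider the game $\mathcal G$.*

*(i) For every discretization with $h\le1$ and every stationary equilibrium of the discretized game,*
$$\|\check Q-\bar Q\|\le C(\theta^2+h),\qquad C=C(\gamma).$$

*(ii) There are $c=c(\gamma,\lambda)>0$ and $h_0=h_0(\gamma,\lambda,\theta)>0$ such that the following holds under Assm. 1 when $h\le h_0$. For every stationary equilibrium of the discretized game, there are a player $i$, a grid state $\mu$ and joint grid actions $\bar a,\bar a'$ at distance at most $4h$ with*
$$\check Q^i(\mu,\bar a')-\check Q^i(\mu,\bar a)\ge 3c\theta^2.$$
*Moreover, $\|\check Q-\bar Q\|\ge c\theta^2$.*

The proof is in Suppl. B. At $\theta=0$, part (i) recovers the order of error obtained by Shao et al. (2024). Under Assm. 1, the error remains of order $\theta^2$ however fine the grid.

Comparing with a different continuous equilibrium does not help. Along any sequence of discretizations satisfying Assm. 1 with $h\to0$, the jump gives
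$$\liminf\|\check Q-Q\|\ge c\theta^2\qquad\text{for every continuous function }Q.$$

### 3.2 Finite-population exploitability

A policy $\check\pi^i$ is used in the $N$-agent game as follows. The central player projects the empirical state, draws a mean-field action from $\check\pi^i$, and announces it to her agents.

The **gain** of a policy profile is the largest improvement that one coalition can obtain by changing its policy, taken over all deterministic initial configurations.

**Theorem 3.3 (Failure of the approximate Nash property).** *Consider $\mathcal G$ on $\mathcal L(K,K)$, and suppose that Assm. 1(b) holds, where now $\mathbb F=\mathbb Q(\gamma)$. There are $c=c(\gamma,\lambda)>0$ and $K_0=K_0(\gamma,\lambda,\theta)$ such that, if $K\ge K_0$, $K$ divides $N$ and $N\le K^2$, then every stationary equilibrium of the discretized game has gain at least $c\theta^2$ in the $N$-agent game.*

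*In contrast, $\pi_*$ has gain at most $1/(2(1-\gamma)N)$ for every $N$.*

The theorem includes the case $K=N$, in which the state grid is exactly the set of empirical states. A finite coalition that aims at the jump of Proposition 3.1 lands on the wrong side with probability bounded below, and it profits by aiming slightly higher. The proof is in Suppl. C.

## 4 Nash value iteration

We now measure how fast the error builds up with the horizon. Consider a general MFTG with a pure stationary equilibrium $\pi_*$, values $\bar v$ and Q-functions $\bar Q$. Start from the exact values, $\check v_0=\bar v$ on $\check S$, and define
$$\check Q_n^i=\bar r^i+\gamma\,\check v^i_n\circ\mathrm{Proj}\circ\bar F.$$
Let $\check v_{n+1}(\mu)$ be the payoff vector of any mixed Nash equilibrium of the finite game $\check Q_n(\mu,\cdot)$.

This is backward induction with terminal reward $\bar v$. In $\mathcal G$ without discretization, it returns $\bar v$ at every step, whichever stage equilibria are selected.

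**Assumption 2.**

**(a)** The functions $\bar r^i$, $\bar F$ and $\bar v^i$ are Lipschitz.

**(b)** There is a constant $B$ such that, for all $i$, $\mu$ and $\bar a$,
$$|\bar Q^i(\mu,\bar a)-\bar v^i(\mu)|^2\le B\sum_{k\in[m]}\big[\bar Q^k(\mu,\pi_*^k(\mu),\bar a^{-k})-\bar Q^k(\mu,\bar a)\big].$$

Part (b) is a quadratic growth condition on the total benefit of returning to the equilibrium actions. By (2.1), the game $\mathcal G$ satisfies Assm. 2 with $B=4$.

**Theorem 4.1 (Optimal exponent).**

*(i) Under Assm. 2, there is a constant $C$ such that*
$$\|\check Q_n-\bar Q\|\le C\,h^{2^{-n}}$$
*for every $n\ge0$, every discretization and every selection of stage equilibria.*

*(ii) Consider $\mathcal G$ with $\theta>0$. Fix $n\ge1$ and put $\ell=\lceil\lambda^{-n}\rceil$. There is $c=c(\gamma,\lambda,\theta,n)>0$ such that, on $\mathcal L(2K,2K-2\ell)$ with $K$ large enough,*
$$\|\check Q_n-\bar Q\|\ge c\,h^{2^{-n}}$$
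*for every selection of stage equilibria.*

Part (ii) needs no genericity. Intuitively, an error $e$ in a Q-function can move the maximizer by $\sqrt e$. This costs the maximizing player only $O(e)$, but it changes the opponent's value by order $\theta\sqrt e$. Iterating $e\mapsto\theta\sqrt e$ explains the exponent, and the positive fixed point $\theta^2$ of this map is the floor of Theorem 3.2. The proof is in Suppl. D.

## 5 Conclusion

**Summary.** The quantization bound of Shao et al. (2024) cannot be extended to all smooth games close to those with a global optimal point, even with a slower rate or a favorable choice of equilibrium. For finitely many steps of value iteration, convergence holds under Assm. 2, and the best possible exponent halves at each step.

**Related works.** Whitt (1980) and Saldi et al. (2024) show that equilibria of finite models are approximate equilibria of general-sum games, under total variation and setwise continuity conditions respectively. Deterministic mean-field transitions generally fail these conditions. Levy (2013) gives a deterministic game without stationary approximate equilibria, whereas our game has an affine equilibrium. Zinkevich et al. (2005) show that value iteration can cycle in a fixed finite game. Theorem 3.2 applies even when the finite game is solved exactly.

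The idea that a player optimally sits at a jump of her successor's policy appears in Krusell and Smith (2003). Maliar and Maliar (2016) attribute numerical non-convergence in that model to a continuum of smooth solutions. Chatterjee and Eyigungor (2016) show that a positive lower bound on wealth can rule out continuous equilibria of the continuous model itself. We know of no earlier proof that quantization alone forces a non-vanishing jump in all stationary equilibria, including mixed ones.

Quadratic games with alternating moves go back to Maskin and Tirole (1987). The monotonicity argument is standard (Topkis, 1978), as is the use of generic payoffs to limit indifferences (Haller and Lagunoff, 2000).

**Limitations and future directions.** The stationary lower bounds require compatible grids and generic parameters. We do not determine what happens otherwise. They concern Q-functions and finite-population deviations, and we do not claim that exploitability in the infinite-population game is large. Theorem 3.3 takes the worst initial configuration and does not cover $N\gg K^2$. It would be useful to know which forms of smoothing restore convergence.

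## References

- R. Carmona and M. Laurière (2026). Mean field reinforcement learning: theory and algorithms for mean field control. arXiv:2607.01525.
- R. Carmona, M. Laurière and Z. Tan (2023). Model-free mean-field reinforcement learning: mean-field MDP and mean-field Q-learning. *Annals of Applied Probability* 33.
- S. Chatterjee and B. Eyigungor (2016). Continuous Markov equilibria with quasi-geometric discounting. *Journal of Economic Theory* 163.
- A. M. Fink (1964). Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University, Series A-I* 28.
- H. Haller and R. Lagunoff (2000). Genericity and Markovian behavior in stochastic games. *Econometrica* 68.
- J. Hu and M. P. Wellman (2003). Nash Q-learning for general-sum stochastic games. *Journal of Machine Learning Research* 4.
- P. Krusell and A. A. Smith, Jr. (2003). Consumption-savings decisions with quasi-geometric discounting. *Econometrica* 71.
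- Y. Levy (2013). Discounted stochastic games with no stationary Nash equilibrium: two examples. *Econometrica* 81.
- L. Maliar and S. Maliar (2016). Ruling out multiplicity of smooth equilibria in dynamic games: a hyperbolic discounting example. *Dynamic Games and Applications* 6.
- E. Maskin and J. Tirole (1987). A theory of dynamic oligopoly, III: Cournot competition. *European Economic Review* 31.
- N. Saldi, G. Arslan and S. Yüksel (2024). General-sum Markov games with Borel spaces: existence of approximate Nash equilibria via finite model approximations under setwise or weak continuity. arXiv:2411.10805.
- K. Shao, J. Shen and M. Laurière (2024). Reinforcement learning for finite space mean-field type games. arXiv:2409.18152.
- D. M. Topkis (1978). Minimizing a submodular function on a lattice. *Operations Research* 26.
- W. Whitt (1980). Representation and approximation of noncooperative sequential games. *SIAM Journal on Control and Optimization* 18.
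- M. Zinkevich, A. Greenwald and M. L. Littman (2005). Cyclic equilibria in Markov games. *Advances in Neural Information Processing Systems* 18.

## A Proof of the cliff property

We prove Proposition 3.1. Assm. 1 is in force, and a stationary equilibrium of the discretized game is fixed.

### A.1 Equilibrium equations

We treat $X^1$ and $X^2$ as disjoint ordered sets, and write $x^-$ and $x^+$ for the neighbors of $x$ in its grid. Let $Y(x)$ be the random position chosen in response to $x$, so that its support is $\Sigma(x)$. Put $T(x)=\min\Sigma(x)$.

A point $x$ is **pure** if $|\Sigma(x)|=1$, and **mixed** otherwise. A point is **chosen** if it belongs to $R=\bigcup_x\Sigma(x)$.

For $y\in X^i$, let $\Phi^i(y)=\gamma\check v^i(s^j(y))$. For all $x\in[-1,1]$, define
$$M^i(x)=\max_{y\in X^i}\{\lambda xy+\Phi^i(y)\},\qquad H^i(x)=\gamma^2\big(\theta x-\tfrac12\lambda^2x^2+M^i(x)\big).\tag{A.1}$$
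By (2.2), Assm. 1(a) and Bellman's equation, every element of $\Sigma(x)$ attains the maximum in (A.1), and $H^i(x)=\gamma^2\check v^i(s^i(x))$ for $x\in X^j$. Hence
$$\Phi^i(y)=U^i(y)-by-\tfrac12y^2,\qquad U^i(y):=\mathbb E\,H^i(Y(y)).\tag{A.2}$$

If $y\in\Sigma(x)$ and $y'\in\Sigma(x')$, adding the two optimality inequalities gives $(x'-x)(y'-y)\ge0$. Therefore
$$x<x'\quad\Longrightarrow\quad\max\Sigma(x)\le\min\Sigma(x').\tag{A.3}$$
In particular, $T$ is nondecreasing, and each $\Sigma(x)$ is an interval of the ordered set $R\cap X^i$.

### A.2 Mixed points lie on cycles

Draw an arrow $x\to y$ whenever $y\in\Sigma(x)$.

**Lemma A.1.** *Every mixed point lies on a directed cycle.*

*Proof.* **Step 1: two linear relations.** Consider the $\mathbb F$-vector space spanned by $1,\lambda,\lambda^2,\theta,b$ and the values of $\Phi^1,\Phi^2$. By Assm. 1(b), it has an $\mathbb F$-linear functional $\varphi$ that vanishes on $1,\lambda,\lambda^2,\theta$ and satisfies $\varphi(b)=-1$. Set $f(y)=\varphi(\Phi^i(y))\in\mathbb F\subset\mathbb R$ for $y\in X^i$.

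If $u,u'\in\Sigma(x)\subset X^i$, then $\Phi^i(u')-\Phi^i(u)=-\lambda x(u'-u)$. If $y\in X^i$ is pure, $u=T(y)$ and $z=T(u)$, then
$$\Phi^i(y)=-\tfrac12y^2-by+\gamma^2\big(\theta u-\tfrac12\lambda^2u^2+\lambda uz+\Phi^i(z)\big).$$
Applying $\varphi$, and writing $T^2=T\circ T$, we obtain
$$f\text{ is constant on each }\Sigma(x),\qquad f(y)=y+\gamma^2f(T^2y)\ \text{ for pure }y.\tag{A.4}$$

**Step 2: blocks.** Call $I\subset R$ *closed* if $\Sigma(x)\subset I$ for all $x\in I$. Its *blocks* are the classes of the equivalence relation on $I$ generated by the sets $\Sigma(x)$, $x\in I$. Each block is an interval of $R\cap X^1$ or of $R\cap X^2$, and $f$ is constant on it. Call a closed set *good* if each of its blocks contains a pure point. We record three facts about a closed set $I$.

(F1) *The number of blocks is at most the number of pure points of $I$.*

Each mixed $x\in I$ joins the two smallest points of $\Sigma(x)$, which are consecutive in $R$. By (A.3), different $x$ give different pairs. Each pair lowers the number of blocks by one, starting from $|I|$.

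(F2) *If every block in $I\cap X^i$ contains a pure point, then $f$ is strictly increasing on the pure points of $I\cap X^i$. In particular, each of these blocks contains exactly one pure point.*

Let $\rho=\min\{f(w')-f(w):w\le w'\text{ in }I\cap X^i\}$, so $\rho\le0$. For pure $y<y'$, (A.4) and the monotonicity of $T$ give $f(y')-f(y)>\gamma^2\rho$. If $\rho<0$, a minimizing pair lies in two different blocks. Replacing it by pure points of those blocks gives $\rho>\gamma^2\rho$, which is false. Hence $\rho=0$, and (F2) follows.

(F3) *If $I$ is good, $x\notin I$ and $\Sigma(x)\subset I$, then $x$ is pure.*

Suppose that $u<u'$ lie in $\Sigma(x)$. Then $f(u)=f(u')$, so by (F2) they lie in one block. Some $x'\in I$ therefore satisfies $\min\Sigma(x')\le u<\max\Sigma(x')$. Both $x'<x$ and $x'>x$ contradict (A.3).

**Step 3: induction.** The empty set is good. Let $I\ne R$ be good, and let $\mathcal C$ be a terminal strongly connected component of the graph on $R\setminus I$. Then $I'=I\cup\mathcal C$ is closed. We show that it is good.

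If $\mathcal C$ contains no cycle, then $\mathcal C=\{x\}$ with $\Sigma(x)\subset I$. By (F3), $x$ is pure, and $I'$ is good.

Otherwise both sets $\mathcal C^i=\mathcal C\cap X^i$ are nonempty. We claim that each lies in a single block of $I'$. If not, there are consecutive points $u<u'$ of some $\mathcal C^i$ such that no $\Sigma(x)$ with $x\in\mathcal C^j$ contains both. For each $x\in\mathcal C^j$, the nonempty set $\Sigma(x)\cap\mathcal C^i$ then lies entirely at or below $u$, or entirely at or above $u'$. Call $x$ *low* or *high* accordingly. By (A.3), low points are smaller than high points.

A path in $\mathcal C$ from $u$ to $u'$ contains an arrow from some $w\le u$ to a high point. A path from $u'$ to $u$ contains an arrow from some $w'\ge u'$ to a low point. This contradicts (A.3) and proves the claim.

Now count the blocks of $I'$ in $X^i$. Every block other than that of $\mathcal C^i$ is a union of blocks of $I$. By (F2) for $I$, it contains exactly one pure point. If the block of $\mathcal C^i$ also contains a pure point, then (F2) for $I'$ shows that $I'\cap X^i$ has as many blocks as pure points. If it does not, there is one more block than there are pure points. Summing over $i$ and using (F1), we see that the second case never occurs. So $I'$ is good.

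By induction $R$ is good, and each point of $R$ that is on no cycle was shown to be pure when it was added. Points outside $R$ are pure by (F3) with $I=R$. ∎

### A.3 A priori bounds

For the rest of Suppl. A, we measure positions in units of $b$ and payoffs in units of $b^2$. Positions now range over $[-1/b,1/b]$, and every position is within $\eta=h/b$ of each grid. The formula for $M^i$ is unchanged, while
$$H^i(x)=\frac x\lambda+\gamma^2\big(M^i(x)-\tfrac12\lambda^2x^2\big),\qquad \Phi^i(y)=U^i(y)-y-\tfrac12y^2.$$
Thus, in response to $x$, player $i$ maximizes
$$U^i(y)-\tfrac12(y+1-\lambda x)^2.\tag{A.5}$$
Put $D=5/(\lambda(1-\gamma))$. The bound on $\theta$ gives $1/b\ge20D$.

**Lemma A.2.** *Suppose $\eta\le1$. For every $x\in[-1/b,1/b]$, each maximizer $y$ in the definition of $M^i(x)$ satisfies*
$$|y-\lambda x|\le D,\qquad y\ge\lambda x-1-\eta.$$
*The slopes of $H^i$ lie in $[0.95/\lambda,\,1.05/\lambda]$.*

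*Proof.* Let $E^i(y)=\Phi^i(y)+\frac12y^2$ and $e^i(x)=M^i(x)-\frac12\lambda^2x^2$. Then
$$e^i(x)=\max_y\big\{E^i(y)-\tfrac12(y-\lambda x)^2\big\},\qquad E^i(y)=\mathbb E\Big[\frac{Y(y)-\lambda y}{\lambda}+\gamma^2e^i(Y(y))\Big].$$
Let $E=\max_{i,y}|E^i(y)|$ and $w=\sqrt{4E+1}$. Comparison with a grid point nearest to $\lambda x$ gives $|e^i|\le E+\frac12$, and $|y-\lambda x|\le w$ for every maximizer $y$. Hence $(1-\gamma^2)E\le w/\lambda+\frac12$, and so
$$(1-\gamma)w^2\le4w/\lambda+3\le5w/\lambda.$$
This proves $w\le D$.

The derivative of $e^i$ is $\lambda(y-\lambda x)$ almost everywhere, with $y$ a maximizer. Its absolute value is at most $\lambda D\le1/(20\lambda)$, which gives the slopes of $H^i$. By (A.3), $U^i$ is then nondecreasing. If $y<\lambda x-1-\eta$, a grid point nearest to $\lambda x-1$ is strictly better than $y$ in (A.5). ∎

Chosen points therefore satisfy $|y|\le\lambda/b+D\le1/(10b)$. In particular, they have grid neighbors on both sides.

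### A.4 Approximate steady states

**Lemma A.3.** *There are $\kappa\in(0,1)$ and $\delta\in(0,\kappa/4]$, depending only on $\gamma$ and $\lambda$, with the following property. Suppose that $\eta\le\delta$, and that $u^1\in X^1$ and $u^2\in X^2$ are chosen points with $\Sigma(u^i)\subset[u^j,u^j+\delta]$ for both $i$. Then, for both $i$,*

*(a) $\omega_i:=u^i+1-\lambda u^j\ge\kappa$;*

*(b) $T(x)<u^j$ for every $x\in X^i$ with $x\le u^i-\kappa/2$.*

*Proof.* The constants implied by $O(\cdot)$ depend only on $\gamma$ and $\lambda$. By Lemma A.2, $|u^j-\lambda u^i|\le D+1$ for both $i$, so $|u^1|,|u^2|\le2D$.

We first show that $u^j$ is nearly optimal in response to $u^i$. Choose $x$ with $u^j\in\Sigma(x)$, so that $|\lambda x|\le3D$, and let $u=T(u^i)$. Optimality at $x$ gives $\Phi^j(u)-\Phi^j(u^j)\le-\lambda x(u-u^j)$. Since $0\le u-u^j\le\delta$,
$$M^j(u^i)\le\lambda u^iu^j+\Phi^j(u^j)+O(\delta).\tag{A.6}$$
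The same holds with the players exchanged. Together with (A.5) and $U^i(u^i)\le H^i(u^j+\delta)$, this gives, for all $y\in X^i$,
$$U^i(y)\le H^i(u^j)+\omega_i(y-u^i)+\tfrac12(y-u^i)^2+O(\delta).\tag{A.7}$$

**Proof of (a).** Suppose that $\omega_i<\kappa$, and define
$$\psi(y)=H^j(\lambda y-1)-y-\tfrac12y^2.$$
By Lemma A.2, $\Phi^j\ge\psi-O(\kappa)$ on $X^j$. Approximating a real $y$ by a grid point, we get
$$M^j(x)\ge\lambda xy+\psi(y)-O(\kappa)\qquad\text{for all }|x|,|y|\le3D.\tag{A.8}$$
On the other hand, $\max\Sigma(u^j)\le u^i+\delta\le\lambda u^j-1+2\kappa$, so $\Phi^j(u^j)\le\psi(u^j)+O(\kappa)$. By (A.6),
$$M^j(u^i)\le\lambda u^iu^j+\psi(u^j)+O(\kappa).\tag{A.9}$$

Since $M^j$ is convex, so is $\psi(y)+y^2$. Hence $\psi(u^j+\zeta)+\psi(u^j-\zeta)\ge2\psi(u^j)-2\zeta^2$. Take $\xi=1/10$ and $\zeta=\lambda\xi/4$. Add (A.8) at $(u^i+\xi,u^j+\zeta)$ and at $(u^i,u^j-\zeta)$, and then use (A.9). The result is
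$$M^j(u^i+\xi)-M^j(u^i)\ge\lambda\xi u^j+\lambda\xi\zeta-2\zeta^2-O(\kappa)=\lambda\xi\Big(u^j+\frac{\lambda\xi}8\Big)-O(\kappa).$$

Let $y$ be the smallest point of $X^i$ with $y\ge u^i+\xi$. For each $z\in\Sigma(y)$, the number $\lambda z$ is a subgradient of $M^j$ at $y$. By convexity, $z\ge u^j+\lambda\xi/8-O(\kappa)$. Therefore
$$U^i(y)-H^i(u^j)\ge0.95\,\xi/8-O(\kappa)\ge0.011-O(\kappa).$$
But (A.7) bounds the left side by $\xi^2/2+O(\kappa)=0.005+O(\kappa)$. This is a contradiction for small $\kappa$. Fix such a $\kappa$.

**Proof of (b).** Let $x$ be the largest point of $X^i$ with $x\le u^i-\kappa/2$. Then $u^i-x\in[\kappa/2,\kappa]$. By (a) and (A.7),
$$U^i(x)\le H^i(u^j)-\kappa^2/4+O(\delta).$$
For small $\delta$ the right side is less than $H^i(u^j)$, which forces $T(x)<u^j$. Monotonicity of $T$ covers the smaller points. ∎

### A.5 The descent

Take $\kappa$ and $\delta$ from Lemma A.3, and assume $\eta\le\delta$.

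The map $T^2$ is nondecreasing on the finite ordered set $X^i$. It therefore has a least fixed point $p^i$, and
$$T^2(x)>x\qquad\text{for }x<p^i.\tag{A.10}$$
Since $T(p^i)$ is a fixed point, $T(p^i)\ge p^j$ for both $i$. Then $p^i=T^2(p^i)\ge T(p^j)\ge p^i$, so $T(p^j)=p^i$.

Along any path that starts at $x<p^i$, every later point of $X^i$ is at least $T^2(x)>x$. Such an $x$ lies on no cycle. By Lemma A.1, **every $x<p^i$ is pure**.

Let
$$R_-^j=\{T(x):x\in X^i,\ x<p^i\}.$$
The elements of $R_-^j$ are at most $p^j$, and each is chosen with probability one in response to some point. By (A.3), Proposition 3.1 follows once we rule out
$$\max\Sigma(y)-T(y^-)\le\delta\qquad\text{for all }y\in R^1_-\cup R^2_-.\tag{A.11}$$
Here we use that $y^-$ is pure. Suppose that (A.11) holds.

Call a pair $(u^1,u^2)\in R_-^1\times R_-^2$ **tight** if
$$T\big((u^i)^-\big)\le u^j\le T(u^i)\qquad\text{for both }i.$$
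By (A.11), a tight pair satisfies the hypothesis of Lemma A.3.

**A tight pair exists.** If $T((p^i)^-)<p^j$ for both $i$, then $T^2((p^1)^-)\le(p^1)^-$, contrary to (A.10). After relabeling the players, we may assume $T((p^1)^-)=p^2$, so that $p^2\in R^2_-$.

Let $w=T((p^2)^-)\in R_-^1$. Then $w\le p^1=T(p^2)$ and $T(w^-)\le p^2$. Also $T(w)\ge p^2$, by (A.10) applied to $(p^2)^-$. So $(w,p^2)$ is tight.

**Every tight pair has a smaller one.** Let $(u^1,u^2)$ be tight. By Lemma A.3(b), each $R_-^j$ has elements below $u^j$. Let $v^j$ be the largest of them. We claim that
$$T\big((v^i)^-\big)\le v^j\qquad\text{for both }i.\tag{A.12}$$

By tightness, $T(v^i)\le u^j$. If $T(v^i)<u^j$, then $T(v^i)\le v^j$ and (A.12) follows.

Suppose instead that $T(v^i)=u^j$. Then $v^i>u^i-\kappa/2$ by Lemma A.3(b). Write $v^i=T(x)$. Since $T(u^j)\ge u^i$, we have $x<u^j$. Comparing $v^i$ with $(v^i)^-$ in (A.5) gives
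$$U^i(v^i)-U^i\big((v^i)^-\big)\ge\big(v^i-(v^i)^-\big)\Big(\frac{v^i+(v^i)^-}2+1-\lambda x\Big).$$
The last factor is at least $\omega_i-\kappa/2-\eta$, which is positive by Lemma A.3(a). Both $v^i$ and $(v^i)^-$ are pure, so $T((v^i)^-)<T(v^i)=u^j$. This proves (A.12).

Finally, if $T(v^i)<v^j$, then (A.12) gives $T^2(v^i)\le T((v^j)^-)\le v^i$, contrary to (A.10). Hence $(v^1,v^2)$ is tight.

We have produced an infinite strictly decreasing sequence in a finite grid. So (A.11) is false. Returning to the original units proves Proposition 3.1. ∎

In the original units, Lemma A.2 gives the following bounds for later use:
$$|y-\lambda x|\le bD\ \text{ for }y\in\Sigma(x),\qquad \lambda bD\le\theta/20,\qquad (H^i)'\ge0.95\,\gamma^2\theta\ \text{ a.e.}\tag{A.13}$$

## B Proof of the error floor

We prove Theorem 3.2.

**Part (i).** Let $e=\|\check Q-\bar Q\|$ and fix a grid state. Expectations refer to the equilibrium actions at that state. Player $i$ can deviate to a grid action with $|y_i-g_i|\le h$. By (2.1),
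$$\check v^i-\bar v^i-\gamma\theta\,\mathbb E(y_j-g_j)\ \in\ \Big[-e-\tfrac12h^2,\ \ e-\tfrac12\mathbb E(y_i-g_i)^2\Big].$$
It follows that $\mathbb E(y_i-g_i)^2\le4e+h^2$ for both players, and then that
$$\|\check v-\bar v\|\le e+\tfrac12h^2+\gamma\theta(2\sqrt e+h).$$
Since $\bar v$ is Lipschitz, $e\le\gamma\|\check v-\bar v\|+Ch$ with $C=C(\gamma)$. Thus
$$(1-\gamma)e\le2\theta\sqrt e+C'h\le\frac{1-\gamma}2e+\frac{2\theta^2}{1-\gamma}+C'h,$$
which proves (i).

**Part (ii).** Take $i$, $x_0$ and $y$ from Proposition 3.1. At $s^i(x_0)$, the Q-value of a position $z\in X^i$ is
$$\theta x_0-\tfrac12\lambda^2x_0^2+\lambda x_0z-bz-\tfrac12z^2+U^i(z).$$
Compare $z=y^-$ with $z=y^+$, leaving the other components of the joint action fixed. The two joint actions are at distance $y^+-y^-\le4h$.

By Proposition 3.1 and (A.13), $U^i$ increases by at least $0.95\,\gamma^2\theta\delta b=0.95\,\gamma^4\lambda\delta\theta^2$. The other terms change by at most $8h$. This proves the jump with $c=\gamma^4\lambda\delta/4$ when $h$ is small. Since $\bar Q^i$ changes by only $O(h)$ between these actions, we also get $\|\check Q-\bar Q\|\ge c\theta^2$ for small $h$. ∎

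## C Proof of finite-population exploitability

We prove Theorem 3.3.

**The affine equilibrium.** In the $N$-agent game, the next value of $x_i$ has mean $y_i$ and some variance $\sigma_i^2\le1/N$. Against $\pi_*^j$, the expected reward plus $\gamma$ times the expected next value of $\bar v^i$ equals
$$\bar v^i-\tfrac12(y_i-g_i)^2-\tfrac12\sigma_i^2.$$
Summing over time, every policy earns at most $\bar v^i$, while $\pi_*^i$ earns at least $\bar v^i-1/(2(1-\gamma)N)$.

**The discretized equilibrium.** Let $\varepsilon$ be its gain, and take $i$, $x_0$ and $y$ from Proposition 3.1. Below, $o(1)$ refers to $K\to\infty$ and is uniform in $N$ and in the equilibrium.

For $z\in[-1,1]$, write $\hat z$ for the average of $N$ independent signs with mean $z$. Let $V(x)$ be player $i$'s best-response value at the empirical state $s^i(x)$. It is bounded uniformly in $K$ and $N$. By (2.2), $V(x)=\max_zQ_N(x,z)$, where
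$$Q_N(x,z)=\theta x-\tfrac12\lambda^2x^2+\lambda xz+\mathbb E\big[-\tfrac12\hat z^2-b\hat z+\gamma^2V(\hat Z)\big],\qquad Z=Y(P\hat z).$$
The prescribed policy earns at most $\mathbb E\,Q_N(x,Y(Px))$, so
$$\mathbb E\,Q_N(x,Y(Px))\ge V(x)-\varepsilon.\tag{C.1}$$

We also have $V(x')\ge\mathbb E\,Q_N(x',Y(Px))$ and
$$Q_N(x',z)-Q_N(x,z)=(x'-x)\big(\theta+\lambda(z-\lambda x)\big)-\tfrac12\lambda^2(x'-x)^2.$$
For large $K$, (A.13) gives $|Y(Px)-\lambda x|\le2bD$. Combining these facts with $\lambda bD\le\theta/20$, we obtain
$$V(x')-V(x)\ge\theta(x'-x)-\tfrac\theta2|x'-x|-\varepsilon\qquad\text{if }|x'-x|\le3bD.\tag{C.2}$$

Since $K$ divides $N$, the state $s^i(x_0)$ is an empirical state. The prescribed position there is $y$. Compare it with $y'=y+N^{-1/3}$, and sample the corresponding triples $(\hat y,Z,\hat Z)$ and $(\hat y',Z',\hat Z')$ independently.

We have $1/K\le N^{-1/2}$. By Chebyshev's inequality, with probability $1-o(1)$ all four sampling errors are at most $N^{-1/3}/4$. On this event, for large $K$,
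$$P\hat y'>\max(y,P\hat y).$$
Then (A.3) and (A.13) give $0\le Z'-Z\le2bD+o(1)$. If in addition $\hat y<y-1/K$, then $P\hat y<y$, and Proposition 3.1 gives $Z'-Z\ge\delta b$.

Because $|y|\le1/10$, the Berry–Esseen theorem gives, for large $K$,
$$\mathbb P(\hat y<y-1/K)\ge\mathbb P(\hat y<y-N^{-1/2})\ge1/7.$$
Apply (C.2) to $\hat Z$ and $\hat Z'$ and take expectations. Using (C.1) at $x_0$, we conclude that
$$\varepsilon\ge Q_N(x_0,y')-Q_N(x_0,y)\ge\gamma^2\Big(\frac{\theta\delta b}{14}-\varepsilon\Big)-o(1).$$
Hence $\varepsilon\ge\gamma^4\lambda\delta\theta^2/30$ for large $K$. ∎

## D Analysis of discretized Nash value iteration

We prove Theorem 4.1.

### D.1 Upper bound

Let $e_n=\|\check Q_n-\bar Q\|$. By discounting, these numbers are bounded uniformly in $n$ and in the discretization. Assm. 2(a) gives
$$e_0\le Ch,\qquad e_{n+1}\le\gamma\|\check v_{n+1}-\bar v\|+Ch.$$

Let $\bar a$ be drawn from an equilibrium of $\check Q_n(\mu,\cdot)$. Player $k$ can deviate to a grid action within $h$ of $\pi_*^k(\mu)$, and $\bar Q^k$ is Lipschitz. Each bracket in Assm. 2(b) therefore has expectation at most $2e_n+Ch$. By Jensen's inequality,
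$$\|\check v_{n+1}-\bar v\|\le e_n+C\sqrt{e_n+h}.\tag{D.1}$$
Since $e_n$ and $h$ are bounded, $e_{n+1}+h\le C_1\sqrt{e_n+h}$ for some constant $C_1$. Choose $C_2\ge C_1^2$ with $e_0+h\le C_2h$. Induction gives $e_n+h\le C_2h^{2^{-n}}$. ∎

### D.2 Lower bound

On $\mathcal L(2K,2K-2\ell)$, the state positions are the multiples of $1/K$ in $[-1,1]$, and the action positions are the multiples of $1/(K-\ell)$. Put $t_k=K^{-2^{-k}}$, so that $t_k=t_{k+1}^2$. All asymptotics are for $K\to\infty$ with $n$ fixed, uniformly over selections of stage equilibria.

**The error recursion.** By (2.2), player $i$'s Q-value at $s^i(x)$ for the action position $a$ is
$$\check Q_k^i=\theta x-\tfrac12(a-\lambda x)^2+E_k^i(a),\qquad E_k^i(a):=\gamma\check v^i_k(s^j(Pa))+\tfrac12a^2.$$
By (2.1), $E_k^i(a)$ is exactly the error in this Q-value. Part (i) gives $E_k^i=O(t_k)$.

In a stage equilibrium, the player who moves at $x$ uses only maximizers $A$ of
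$$E_k(A)-\tfrac12(A-\lambda x)^2.\tag{D.2}$$
Each such $A$ satisfies $|A-\lambda x|=O(t_{k+1})$.

By (D.1), or by definition when $k=0$, we have $\check v_k^i(s^i(z))=\theta z+O(t_k)$. Substituting this and the second reward in (2.2) gives
$$E^i_{k+1}(a)=\gamma^2\theta\,\mathbb E[A-\lambda x]+O(t_k),\qquad x=Pa,\tag{D.3}$$
where $A$ is player $j$'s choice at $x$ in the stage game $\check Q_k$. The statements below hold for both players, so we drop the superscript.

Let $z_k=-1/(2\ell\lambda^k)$. Then $|z_k|\le1/2$ for $k\le n$. We prove by induction on $1\le k\le n$ that there are $c_k,C_k>0$ and a neighborhood $I_k$ of $z_k$, all independent of $K$, such that for large $K$:

- **(P1)** $E_k(a)\ge c_kt_k$ for some action position $a$ with $|a-z_k|\le C_kt_k$;
- **(P2)** $E_k(a)=o(t_k)$ uniformly over action positions $a\in I_k$ with $|a-z_k|>C_kt_k$.

**First step.** For an action position $a$, the number $Ka-\ell a$ is an integer. Hence $K(a-Pa)$ is the difference between $\ell a$ and a nearest integer. Also,
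$$E_0(a)=\tfrac12\big(a^2-(Pa)^2\big)=a(a-Pa)+O(K^{-2}).$$
In a fixed neighborhood of $z_0$, this gives
$$E_0(a)=O(K^{-2})+\begin{cases}a(\ell a+1)/K,&a<z_0,\\ \ell a^2/K,&a>z_0.\end{cases}$$
With $\tau=|z_0|/K$, the two expressions equal $-\tau/2$ and $\tau/2$ at $z_0$.

Choose an action position $a$ such that $x=Pa$ satisfies $\lambda x=z_0-\sqrt\tau+O(1/K)$. The first action position above $z_0$ has value $o(\tau)$ in (D.2). Action positions below $z_0$ and within $O(t_1)$ of it have value at most $-\tau/2+o(\tau)$. Every maximizer therefore satisfies $A\ge z_0$, so $A-\lambda x\ge(1-o(1))\sqrt\tau$. Since $a=z_1+O(t_1)$, (D.3) proves (P1) for $k=1$.

Now let $\lambda x$ lie in a small fixed neighborhood of $z_0$, at distance more than $Ct_1$ from $z_0$, with $C$ large. A maximizer $A$ and the action position nearest to $\lambda x$ then lie on the same side of $z_0$. Comparing their values gives
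$$\tfrac12(A-\lambda x)^2\le O\big(|A-\lambda x|/K\big)+O(K^{-2}).$$
Thus $A-\lambda x=O(1/K)=o(t_1)$, and (D.3) proves (P2) for $k=1$.

**Inductive step.** Assume (P1) and (P2) for some $k<n$. Choose $a$ such that $x=Pa$ satisfies $\lambda x=z_k-\sqrt{c_kt_k}+O(1/K)$.

The position given by (P1) has value at least $c_kt_k/2-o(t_k)$ in (D.2). The positions covered by (P2) have value at most $o(t_k)$. All maximizers lie in $I_k$, so they satisfy $|A-z_k|\le C_kt_k$. Hence
$$A-\lambda x=(1+o(1))\sqrt{c_k}\,t_{k+1}.$$
Since $a=z_{k+1}+O(t_{k+1})$, (D.3) gives (P1) for $k+1$.

Finally, let $\lambda x$ lie in a smaller fixed neighborhood of $z_k$, at distance more than $Ct_{k+1}$ from $z_k$, with $C$ large. Then (P2) applies both to any maximizer $A$ and to the action position nearest to $\lambda x$. Comparing them gives $(A-\lambda x)^2=o(t_k)$, that is, $A-\lambda x=o(t_{k+1})$. By (D.3), (P2) holds for $k+1$.

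Taking $k=n$ in (P1) gives $\|\check Q_n-\bar Q\|\ge c_nK^{-2^{-n}}$. Since $h$ is of order $1/K$, this proves part (ii). ∎
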